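# Learning Optimal Policies for LTL Objectives in Continuous Spaces with Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear temporal logic (LTL) lets a user tell a reinforcement learning agent what to achieve without designing a reward. Its main applications have continuous states and actions, where an arbitrarily small error, repeated for ever, can lower the satisfaction probability from one to zero. In this paper, we show that this obstacle is confined to a negligible set of noise levels, and that elsewhere learning an LTL objective reduces to supervised learning of the one-step dynamics.

Firstly, we prove a simulation theorem for LTL on arbitrary Borel state and action spaces. For dynamics that are linear in known features, it gives $O(N^{-1/2})$ suboptimality from $N$ offline samples, on average over the noise level and against all policies with a given recurrence horizon. The bound is polynomial in the dimension, does not involve the size of the automaton, and tolerates hidden confounders when instruments are observed.

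Secondly, for unknown Hölder dynamics with bounded noise, we give an algorithm that needs no tuning and converges to the best finite-memory satisfaction probability for every formula. This holds at all but countably many noise levels with offline data, and at almost every level with online exploration. If a finite-memory policy achieves probability one, the algorithm achieves it exactly after finitely many offline samples, even under bounded confounding without instruments.

Finally, we prove that no learner can dispense with the exceptional levels, the restriction on memory, or the horizon.

## 1 Introduction

Many tasks in robotics and autonomous systems never end: a vehicle must keep visiting its waypoints and must never collide. LTL expresses such tasks directly, and reinforcement learning (RL) offers a way to solve them when the dynamics are unknown. For finite Markov decision processes (MDPs), Shao and Kwiatkowska (2023) constructed rewards whose optimal policies maximise the probability of satisfying a formula. The thesis of Shao (2026) leaves open whether optimality can be guaranteed in *continuous state and action spaces*, and whether it can be guaranteed from *offline datasets*. We address both questions.

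To see the difficulty, consider a drone that must stay in a corridor while gusts push it sideways. If the corridor is exactly as wide as the range of the gusts, the drone must aim exactly at the centre. No finite dataset allows this, and any other aim eventually causes a crash. However, only one gust strength has this problem. Weaker gusts leave a margin, and stronger gusts defeat every policy.

This observation does not generalise immediately, because noise can help as well as hurt. An agent may depend on a lucky disturbance to reach its goal, so the optimal probability is neither monotone nor continuous in the noise level. We show that, once a recurrence horizon is fixed, its losses under increasing noise are controlled by a single bounded monotone function. A learner can therefore plan in a slightly noisier model of the environment, which keeps it safe for ever, and at most noise levels it loses little by doing so.

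### 1.1 Summary of Contributions

- We prove a simulation theorem for LTL that assumes neither compactness nor continuity in the state or action (Theorem 5.2).
- We derive an $O(N^{-1/2})$ bound for learning LTL objectives from confounded offline data with instrumental variables (Theorem 5.3).
- We give a nonparametric algorithm that converges to the optimal finite-memory value, offline or online (Theorem 5.4). For safety, reach-avoid and reach-and-stay tasks, this value is the optimum over all policies.
- We show that almost-sure satisfaction is learnt exactly under bounded hidden confounding of unknown strength (Theorem 5.5).
- We prove that the main qualifications in these results are necessary, and that the discounted rewards used for finite MDPs fail (Theorem 6.1).

### 1.2 Outline

Sections 2 and 3 give the background and review the literature. Section 4 formulates the problem, Section 5 presents the algorithms and their guarantees, and Section 6 establishes their limits. Complete proofs are in Appendix A.

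## 2 Background

**Notations.** We write $B(x,r)$ for a closed Euclidean ball, $\mathrm{TV}$ for total variation distance, $W_1$ for the Wasserstein distance, and $\ll$ for absolute continuity.

### 2.1 Markov Decision Processes

An MDP has standard Borel state and action spaces $X$ and $A$, an initial state $x_0$, a transition kernel $P(\cdot\mid x,a)$, and a known Borel labelling $L$ of states by subsets of a finite set of atomic propositions. Policies are Borel and may be randomised and history-dependent.

A policy has *finite memory* if it uses only the current state and a variable with finitely many values. This variable is updated by a Borel function of its old value and the latest transition.

### 2.2 LTL and the Product MDP

Every LTL formula $\varphi$ has a deterministic Rabin automaton, with a finite state set $Q$ and pairs $(F_i,G_i)_{i=1}^k$ (Baier and Katoen, 2008). Let $q_t$ be its state after reading $L(x_0),\dots,L(x_t)$. A path satisfies $\varphi$ exactly when, for some $i$, the sequence $(q_t)$ visits $F_i$ infinitely often and $G_i$ finitely often.

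The path satisfies $\varphi$ *at a positive rate* if this $i$ can be chosen with $\limsup_n \frac1n\#\{t<n:q_t\in F_i\}>0$. A *persistence* formula is one that has an automaton with a single pair and $F_1=Q$, so that all its satisfying paths have positive rate. Safety, reach-avoid and reach-and-stay tasks are of this kind.

We use a limit-deterministic product, in the spirit of Sickert et al. (2016). Its states are triples $(x,q,i)$ with a *mode* $i\in\{0,\dots,k,\bot\}$, initially $0$. Its actions are pairs $(a,j)$ with $j\in\{0,\dots,k\}$.

- The components $x$ and $q$ evolve as above.
- Mode $0$ is replaced by $j$. In any other mode, $j$ is ignored.
- A mode $i\in\{1,\dots,k\}$ becomes $\bot$, permanently, as soon as the new automaton state lies in $G_i$.

A state is *accepting* if $i\in\{1,\dots,k\}$ and $q\in F_i$. Any path with infinitely many accepting states satisfies $\varphi$. A product policy is executed in the environment by keeping $(q,i)$ in memory.

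## 3 Literature Review

### 3.1 Learning LTL Objectives in Finite MDPs

Hahn et al. (2019), Bozkurt et al. (2020) and Shao and Kwiatkowska (2023) reduced LTL objectives to rewards whose hyperparameters depend on the MDP. Yang et al. (2022) and Alur et al. (2022) ruled out general probably approximately correct (PAC) guarantees. Perez et al. (2024) recovered such guarantees using a recurrence-time parameter. Le et al. (2024) and Palasamudram et al. (2026) obtained convergence to optimal policies without prior knowledge of the transition probabilities. All these positive results use finiteness.

### 3.2 Continuous Systems

Kazemi and Soudjani (2020) proved convergence of a reward-based approach, assuming that the expected number of accepting visits on failing paths is bounded over all policies. This assumption can fail when the agent may take arbitrarily small risks, as in Theorem 6.1(a).

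For known dynamics, Majumdar et al. (2020) computed sound approximations of almost-sure winning regions. Sound abstractions can also be built from data (Nazeri et al., 2026; see the survey of Samari et al., 2026). Gracia and Lahijanian (2026) gave a sufficient condition for asymptotic optimality of abstraction refinement. A recent preprint (arXiv:2612.20254) obtains asymptotic optimality for unknown systems, for satisfaction within a time bound.

### 3.3 Summary

To our knowledge, earlier work does not prove optimality of learnt policies for full LTL in continuous spaces without assumptions on long-run behaviour.

Several of our ingredients are known. Perturbation was used to obtain decidability by Fränzle (1999), and completeness of abstractions by Liu (2017). Excluding countably many values of a monotone parameter is a device from the theory of control sets (Colonius and Kliemann, 2000). Averaging over a perturbation follows smoothed analysis (Spielman and Teng, 2004). The classical simulation lemma is due to Kearns and Singh (2002), and estimating a support by inflating a sample to Devroye and Wise (1980). Proposition 4.4 adapts classical arguments on Doeblin chains and occupation measures.

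## 4 Problem Formulation

### 4.1 Noise Families

Fix an interval $I=[\sigma_-,\sigma_+]$ with $0<\sigma_-<\sigma_+$.

**Definition 4.1 (Noise family).** Kernels $(P_\sigma)_{\sigma\in I}$ form a *noise family with modulus* $\kappa>0$ if, for all $\sigma\le\theta$ and all $(x,a)$,
$$P_\sigma(\cdot\mid x,a)\ll P_\theta(\cdot\mid x,a),\qquad \mathrm{TV}\big(P_\sigma(\cdot\mid x,a),P_\theta(\cdot\mid x,a)\big)\le\kappa(\theta-\sigma).$$

The main example is
$$x'=\Phi(x,a,\,y+\sigma w),\qquad y\sim P_0(\cdot\mid x,a). \tag{1}$$
Here $\Phi$ is any Borel map, $P_0$ is any kernel into $\mathbb R^d$, and $w$ is independent and uniform on the unit ball. Since $1-(\sigma/\theta)^d\le d(\theta-\sigma)/\sigma_-$, we may take $\kappa=d/\sigma_-$. The noise need not act on every coordinate of the state.

The environment is $P_\sigma$ for one unknown $\sigma$, and the other members of the family appear only in the analysis. We write $J_\sigma(\pi)$ for the probability that $\pi$ satisfies $\varphi$. Its supremum over all policies is $V^*(\sigma)$, and its supremum over finite-memory policies is $V_{\rm fm}(\sigma)$.

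### 4.2 The Recurrence Horizon

Fix a kernel $P$ and a product policy. For a history $h$, let $u_H(h)$ be the probability of an accepting visit in the next $H$ steps.

**Definition 4.2 (Secure history).** A history is *$(H,p)$-secure* if, when the policy is continued from it, almost surely $u_H\ge p$ now and at all later times. Let $V_{H,p}(P)$ be the supremum, over all product policies, of the probability that the history at time $H$ is $(H,p)$-secure. Set
$$V_H(\sigma)=V_{H,1/2}(P_\sigma),\qquad V_\infty(\sigma)=\sup_H V_H(\sigma).$$

After a secure history with $p>0$, the formula holds almost surely. Extensions of a secure history are almost surely secure, so $V_{H,p}$ is nondecreasing in $H$. It is nonincreasing in $p$. The horizon restricts only the competing policies, and the learner is always judged on the entire infinite path.

For the nonparametric results, we use the following assumption.

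**Assumption 4.3 (Regular system).** The sets $X\subset\mathbb R^d$ and $A\subset\mathbb R^{d_A}$ are compact boxes, and (1) has the form $x'=y+\sigma w$, with $x'\in X$ for all $\sigma\in I$. There are constants $C_0\ge1$, $\alpha\in(0,1]$ and $\beta>0$ such that, for all $z,z'\in X\times A$:

(a) $W_1(P_0(\cdot\mid z),P_0(\cdot\mid z'))\le C_0\|z-z'\|^\alpha$;

(b) $P_0(B(y,r)\mid z)\ge r^\beta/C_0$ for all $y\in\operatorname{supp}P_0(\cdot\mid z)$ and $0<r\le1$.

Both conditions concern a single step, and the learner need not know the constants. They hold for $x'=f(x,a)+\sigma w$ with any Hölder $f$, and they allow further randomness, such as switching between several modes of operation.

**Proposition 4.4 (Benchmarks).** *Under Assumption 4.3, the following hold at every $\sigma$.*

*(a) $V_{\rm fm}(\sigma)\le V_\infty(\sigma)$. If a finite-memory policy satisfies $\varphi$ almost surely, then the initial history is $(H,\frac12)$-secure for some $H$ and some product policy.*

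*(b) No policy satisfies $\varphi$ at a positive rate with probability greater than $V_\infty(\sigma)$.*

## 5 Methodology

### 5.1 A Simulation Theorem for LTL

Write $P\preceq_\eta P'$ if there is a Borel set $R\ni x_0$ such that, for all $x\in R$ and $a\in A$,
$$P(R\mid x,a)=1,\qquad P(\cdot\mid x,a)\ll P'(\cdot\mid x,a),\qquad \mathrm{TV}\big(P(\cdot\mid x,a),P'(\cdot\mid x,a)\big)\le\eta .$$

**Definition 5.1 (Faithful model and plan).** Let $\delta>0$ and $\sigma,\sigma+\delta\in I$. A kernel $\hat P$ is *$\delta$-faithful at $\sigma$* if
$$P_\sigma\preceq_{2\kappa\delta}\hat P\preceq_{2\kappa\delta}P_{\sigma+\delta}.$$
A product policy is a *$T$-plan* for $\hat P$ if, under $\hat P$, its history at time $T$ is $(2T,\frac14)$-secure with probability at least $V_{T,1/4}(\hat P)-\kappa\delta$.

A faithful model allows everything that can happen in the environment, and nothing that slightly stronger noise could not cause. A plan always exists, and finding one requires no further data.

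**Theorem 5.2 (Simulation theorem).** *Fix any noise family and any LTL formula. For every $H\ge1$ there is a nondecreasing function $M_H:I\to\mathbb R$, with*
$$M_H(\sigma_+)-M_H(\sigma_-)\le 3+24H\kappa|I|,$$
*that has the following property. If $\hat P$ is $\delta$-faithful at $\sigma$ and $\hat\pi$ is a $T$-plan for $\hat P$ with $T\ge H$, then*
$$J_\sigma(\hat\pi)\ \ge\ V_H(\sigma)-\big[M_H(\sigma+\delta)-M_H(\sigma)\big]-16T\kappa\delta. \tag{2}$$

*Let $\varepsilon_H(\sigma,\delta)$ be the total error in (2) for $T=H$, and set it to $1$ if $\sigma+\delta>\sigma_+$. Then*
$$\frac1{|I|}\int_I\varepsilon_H(\sigma,\delta)\,d\sigma\le\Big(\frac4{|I|}+40H\kappa\Big)\delta .$$
*As $\delta\to0$, this error tends to zero for all but countably many $\sigma$, and is $O(\delta)$ for almost every $\sigma$.*

*Proof sketch.* Security combines an almost-sure statement with an $H$-step probability. When the noise decreases, absolute continuity preserves the former exactly, and the latter changes little. If the threshold $p$ is allowed to slide with $\sigma$, the value becomes monotone, up to a linear term, on intervals of length $1/(8H\kappa)$. Joining these pieces gives $M_H$. We then transfer security from $P_{\sigma+\delta}$ to $\hat P$, and from $\hat P$ to $P_\sigma$. The complete proof is in Appendix A.1. ∎

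### 5.2 Learning from Confounded Datasets with Instrumental Variables

Consider the system
$$x'=\Phi(x,a,\,\Theta\psi(x,a)+\sigma w).$$
The map $\Phi$ and the features $\psi:X\times A\to\mathbb R^m$ are known and Borel, with $\|\psi\|\le1$. The matrix $\Theta$ and the level $\sigma\in I$ are unknown. For example, $\Phi$ may integrate an unknown force.

The dataset consists of independent copies $(x_i,a_i,Y_i,Z_i)$, where $Y_i=\Theta\psi_i+\sigma w_i$ and $\psi_i=\psi(x_i,a_i)$. The disturbance $w_i$ is uniform on the unit ball, but the logged pair $(x_i,a_i)$ may depend on it arbitrarily, so it is a hidden confounder. The instrument $Z_i\in\mathbb R^m$ is independent of $w_i$ and has norm at most one. The smallest singular value of $\mathbb E[\psi_iZ_i^\top]$ is at least a known $\lambda>0$. Without confounding, one can take $Z_i=\psi_i$. Instruments were used to learn dynamics for reward maximisation by Liao et al. (2024).

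For $\zeta\in(0,1)$, define
$$\hat\Theta=\Big(\sum_iY_iZ_i^\top\Big)\Big(\sum_i\psi_iZ_i^\top\Big)^{-1},\qquad \hat\sigma=\frac{d+1}{dN}\sum_i\|Y_i-\hat\Theta\psi_i\|,$$
$$\delta_N=\frac{16\sigma_+\big(1+\sqrt{2\log(3/\zeta)}\big)}{\lambda\sqrt N}.$$
Let $\hat\pi$ be an $H$-plan for the system with parameters $(\hat\Theta,\hat\sigma+\delta_N/2)$. If the inverse does not exist, let $\hat\pi$ be arbitrary.

**Theorem 5.3 (Suboptimality bounds).** *For every $\sigma\in I$, with probability at least $1-\zeta$, simultaneously for all formulae and all $H$,*
$$J_\sigma(\hat\pi)\ge V_H(\sigma)-\varepsilon_H(\sigma,\delta_N).$$
*The error is $O(N^{-1/2})$ for almost every $\sigma$, and its mean over $I$ is at most*
$$\Big(\frac4{|I|}+\frac{40Hd}{\sigma_-}\Big)\frac{16\sigma_+\big(1+\sqrt{2\log(3/\zeta)}\big)}{\lambda\sqrt N}.$$

The proof, in Appendix A.2, uses only uniform error bounds for the drift and for $\sigma$. Any regression method that supplies such bounds can be substituted.

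### 5.3 Learning Nonparametric Dynamics

We now work under Assumption 4.3 with independent transitions $(x_i,a_i,x_i')$ from either of two sources.

- **Offline.** The pairs $(x_i,a_i)$ have a common density bounded away from zero on $X\times A$, and $x_i'\sim P_\sigma(\cdot\mid x_i,a_i)$.
- **Online.** Each episode starts at $x_0$, uses uniformly random actions, and stops after each transition with probability $\frac12$. Its last transition is recorded.

**Algorithm 1** (Input: $N$ transitions, a formula, and parameters $\rho,\delta,T$).

1. Partition each of $X$ and $A$ into congruent scaled copies of itself, called cells, of diameter between $\rho/2$ and $\rho$. For a state cell $c$ and an action cell $b$, let $D(c,b)$ contain the transitions that start within distance $\rho$ of $c\times b$. Call $c$ *known* if $|D(c,b)|\ge\sqrt N$ for every $b$.
2. For known $c$, let $\bar P_{c,b}$ be the histogram of the successors in $D(c,b)$, uniform within each cell. Let $U_{c,b}$ be uniform on the union of the known cells within distance $\delta/2$ of one of these successors. On $c\times b$, put
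$$\hat P=(1-\delta^2)\bar P_{c,b}+\delta^2U_{c,b}.$$
Wherever this is undefined, let $\hat P$ be uniform on $X$.
3. Form the finite product MDP of $\hat P$ on triples (cell, automaton state, mode). Compute the largest set $\mathcal Y$ such that, from each of its elements, some strategy stays in $\mathcal Y$ for $T$ steps almost surely and makes an accepting visit during them with probability at least $\frac14$.
4. Output the policy that maximises the probability of entering $\mathcal Y$ within $T$ steps and, once there, repeats these $T$-step strategies.

The output is deterministic and has finite memory. Given the volume of each label within each cell, the computation is polynomial in $N$, $T$ and the size of the finite product.

Let $\hat\pi_N$ be the output for the following schedule, which does not depend on the system or the formula:
$$\delta=1/\log\log N,\qquad \rho=\exp(-\delta^{-1/2}),\qquad T=\big\lceil\sqrt{\log(1/\delta)}\big\rceil. \tag{3}$$

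**Theorem 5.4 (Optimality guarantee).** *Under Assumption 4.3, there is a countable set $\mathcal E\subset I$ such that the following hold.*

*(a) With offline data and $\sigma\notin\mathcal E$, almost surely $J_\sigma(\hat\pi_N)\to V_{\rm fm}(\sigma)$ for every LTL formula.*

*(b) With online data, the same holds for almost every $\sigma$.*

*(c) For $\sigma\notin\mathcal E$, no policy satisfies a formula at a positive rate with probability greater than $V_{\rm fm}(\sigma)$. In particular, $V_{\rm fm}(\sigma)=V^*(\sigma)$ for every persistence formula.*

*Proof sketch.* The model is eventually faithful, and Steps 3 and 4 produce a plan, so Theorem 5.2 and Proposition 4.4 apply. Online, we must also visit the extreme edges of the reachable set. For almost every $\sigma$, these edges are close to states reachable under weaker noise, which gives a lower bound on the probability of visiting them. The complete proof is in Appendix A.4. ∎

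Schedule (3) is slow because it assumes no knowledge. With offline data and known $\alpha,\beta$, Lemma A.2 permits $\rho=N^{-1/(4(d+d_A+2))}$ and $\delta=\rho^{\alpha/(\beta+d+1)}$. Theorem 5.2 then gives polynomial rates.

### 5.4 Hidden Confounders without Instruments

Suppose that the offline successors follow a kernel $P^{\rm obs}$ satisfying only
$$\Lambda^{-1}P_\sigma(\cdot\mid z)\le P^{\rm obs}(\cdot\mid z)\le\Lambda P_\sigma(\cdot\mid z) \tag{4}$$
for an unknown $\Lambda<\infty$. By Bayes' rule, this holds when seeing the hidden disturbance changes the logging policy's action density by a factor of at most $\Lambda$. Sensitivity models of this kind are used by Kallus and Zhou (2020). Such data need not identify the transition probabilities.

**Theorem 5.5 (Almost-sure satisfaction).** *Under Assumption 4.3, the following holds for all but countably many $\sigma$. If some finite-memory policy satisfies $\varphi$ almost surely and the offline data obey (4), then almost surely $J_\sigma(\hat\pi_N)=1$ for all sufficiently large $N$.*

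## 6 Limits of Learning

In this section, a learner is any measurable procedure whose $N$-th policy is based on at most $N$ transitions. It may know $\sigma$, choose its queries adaptively, and output policies that continue to learn while they run.

**Theorem 6.1 (Impossibility results).** *The following hold for one-dimensional systems satisfying Assumption 4.3.*

*(a) Discounting fails. There are a system and a formula for which, at every $\sigma$, a constant action succeeds almost surely, but every policy that is optimal for a reward structure of Shao and Kwiatkowska (2023) with $\gamma<1$ succeeds with probability zero.*

*(b) Exceptional levels are necessary. For any prescribed $\sigma$, there are a safety formula and a one-parameter family of systems with $V_{\rm fm}(\sigma)=1$ such that, for every learner and almost every parameter, the learnt policies almost surely have value zero.*

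*(c) $V_{\rm fm}$ cannot be replaced by $V^*$. There is a formula such that, for every learner, some system has $\mathbb E J_\sigma(\hat\pi_N)\not\to V^*(\sigma)$ on a set of $\sigma$ of positive measure.*

*(d) Uniform rates need a horizon. For the same formula, every learner and every $N$, there is a system for which the mean of $V_{\rm fm}(\sigma)-\mathbb E J_\sigma(\hat\pi_N)$ over $I$ is at least $\frac19$. Its regularity constants do not depend on $N$.*

## 7 Discussion

We have shown that LTL objectives can be learnt in continuous spaces with optimality guarantees, offline or online, and from confounded offline data. The learner does not need to be given a safety margin or a mixing time for convergence. It plans against slightly inflated noise and insists on steady progress, and Theorem 5.2 bounds the cost of both precautions.

The guarantees do not cover every noise level or every infinite-memory competitor, and Theorem 6.1 shows that they cannot. Other limitations may be removable. Our methods are model-based. Theorem 5.3 bounds samples but not planning time, and Algorithm 1 scales exponentially with the dimension. We leave open whether a model-free algorithm has the same guarantees, and whether the exceptional set for online learning can be made countable.

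## Appendix A: Proofs of Main Results

We use two theorems of Lévy (Williams, 1991). The *zero–one law* says that the conditional probabilities of an event determined by the path converge almost surely to its indicator. The *conditional Borel–Cantelli lemma* says that, almost surely, adapted events occur infinitely often exactly when their one-step conditional probabilities have infinite sum.

### A.1 Proof of Theorem 5.2

**Lemma A.1 (Transfer).** *Let $P\preceq_\eta P'$ with set $R$, fix a product policy, and let $p>H\eta$. A history ending in $R$ that is $(H,p)$-secure under $P'$ is $(H,p-H\eta)$-secure under $P$. Moreover, for the history $h_n$ at time $n$,*
$$\Pr\nolimits_P\big(h_n\text{ is }(H,p-H\eta)\text{-secure under }P\big)\ge\Pr\nolimits_{P'}\big(h_n\text{ is }(H,p)\text{-secure under }P'\big)-n\eta.$$

*Proof.* Start from a history ending in $R$. Under $P$, the path stays in $R$. By induction on $n$, the law of the next $n$ steps under $P$ is absolutely continuous with respect to the law under $P'$. A step-by-step coupling bounds their total variation distance by $n\eta$.

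Suppose that the history is secure under $P'$. At each later time, the event $u_H^{P'}<p$ is null under $P'$, and hence under $P$. For histories ending in $R$, we also have $u_H^P\ge u_H^{P'}-H\eta$. This proves the first claim. The second follows by applying the total variation bound from $x_0$. ∎

**Construction of $M_H$.** Partition $I$ into $n=\lceil8H\kappa|I|\rceil$ consecutive intervals $I_1,\dots,I_n$ of equal length, with right endpoints $b_j$. For $\sigma\in I_j$, define
$$s(\sigma)=H\kappa(b_j-\sigma)\in[0,\tfrac18],\qquad \Psi(\sigma)=V_{H,\,1/2-s(\sigma)}(P_\sigma)+s(\sigma)\in[0,\tfrac98],$$
and put $M_H(\sigma)=3j-\Psi(\sigma)$.

Let $\sigma<\theta$ lie in the same interval, and let $\eta=\kappa(\theta-\sigma)$. Then $P_\sigma\preceq_\eta P_\theta$ and $s(\sigma)=s(\theta)+H\eta$, so Lemma A.1 gives $\Psi(\sigma)\ge\Psi(\theta)$. If $\sigma<\theta$ lie in different intervals, then $M_H(\theta)-M_H(\sigma)\ge3-\frac98>1$. Hence $M_H$ is nondecreasing, with total increase at most $3n\le3+24H\kappa|I|$.

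We claim that, for all $\sigma<\theta$,
$$V_H(\sigma)\le V_{H,3/8}(P_\theta)+M_H(\theta)-M_H(\sigma). \tag{5}$$
This is trivial for different intervals. Within one interval,
$$V_H(\sigma)\le\Psi(\sigma)-s(\sigma)\le[\Psi(\sigma)-\Psi(\theta)]+[\Psi(\theta)-s(\theta)],$$
and the last bracket is at most $V_{H,3/8}(P_\theta)$.

**Proof of (2).** We may assume $16T\kappa\delta<1$. Put $\eta=2\kappa\delta$, so that $T\eta<\frac18$. Since $\hat P\preceq_\eta P_{\sigma+\delta}$, Lemma A.1 gives
$$V_{T,1/4}(\hat P)\ge V_{H,1/4}(\hat P)\ge V_{H,3/8}(P_{\sigma+\delta})-T\eta .$$
Now apply the lemma to $P_\sigma\preceq_\eta\hat P$ and $\hat\pi$. Under $P_\sigma$, the history at time $T$ is $(2T,\frac14-2T\eta)$-secure with probability at least $V_{T,1/4}(\hat P)-\kappa\delta-T\eta$. As $\frac14-2T\eta>0$, the formula holds almost surely on this event. Thus
$$J_\sigma(\hat\pi)\ge V_{H,3/8}(P_{\sigma+\delta})-5T\kappa\delta,$$
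and (5) yields (2).

**The error term.** The mean bound is trivial for $\delta>|I|$. Otherwise,
$$\int_{\sigma_-}^{\sigma_+-\delta}\big[M_H(\sigma+\delta)-M_H(\sigma)\big]d\sigma\le\delta\,(3+24H\kappa|I|).$$
The levels above $\sigma_+-\delta$ contribute $\delta$, and the remaining term contributes at most $16H\kappa\delta|I|$. This gives the mean bound. Finally, a monotone function is continuous outside a countable set and has a finite derivative almost everywhere. ∎

### A.2 Proof of Theorem 5.3

Write $\delta=\delta_N$ and $e=(1+\sqrt{2\log(3/\zeta)})/\sqrt N$. We may assume $\sigma+\delta\le\sigma_+$, which implies $e\le\lambda/16$. Note also that $\lambda\le1$.

Consider the average of $N$ independent copies of a vector of norm at most one. Its distance from its mean has expectation at most $N^{-1/2}$. By McDiarmid's inequality, this distance exceeds $e$ with probability at most $\zeta/3$.

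Apply this to $\psi_iZ_i^\top$ and $w_iZ_i^\top$ in the Frobenius norm, and to $\|w_i\|$. The last two have means $0$ and $d/(d+1)$. Since
$$\hat\Theta-\Theta=\sigma\Big(\sum_i w_iZ_i^\top\Big)\Big(\sum_i\psi_iZ_i^\top\Big)^{-1},$$
we obtain, with probability at least $1-\zeta$,
$$\|\hat\Theta-\Theta\|_{\rm op}\le\frac{2\sigma_+e}{\lambda}=\frac\delta8,\qquad|\hat\sigma-\sigma|\le2\Big(\frac\delta8+\sigma e\Big)\le\frac{3\delta}8 .$$
On this event, for every $(x,a)$,
$$B(\Theta\psi,\sigma)\subset B(\hat\Theta\psi,\hat\sigma+\delta/2)\subset B(\Theta\psi,\sigma+\delta).$$
The uniform laws on these balls are ordered by absolute continuity. Their total variation distances are at most $1-(\sigma/(\sigma+\delta))^d\le\kappa\delta$. Both properties survive the map $\Phi(x,a,\cdot)$, so the model is $\delta$-faithful. This event involves neither the formula nor $H$, and Theorem 5.2 applies. ∎

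### A.3 Regular Systems and Proof of Proposition 4.4

From now on, $C$ denotes a constant that may depend on the system and on $\Lambda$, and may change between occurrences. Let
$$\Gamma_\sigma(z)=\operatorname{supp}P_0(\cdot\mid z)+B(0,\sigma),$$
which is the support of $P_\sigma(\cdot\mid z)$. Assumption 4.3 has four consequences.

**(F1)** The density of $P_\sigma(\cdot\mid z)$ at $x'$ is $P_0(B(x',\sigma)\mid z)/\mathrm{vol}\,B(0,\sigma)$. It is at most $C$. For $0<t\le1$, it is at least $t^\beta/C$ whenever $\operatorname{dist}(x',\Gamma_0(z))\le\sigma-t$.

**(F2)** Translating a uniform law on a ball of radius $\sigma$ by $v$ changes it by at most $d\|v\|/\sigma$ in total variation. The same therefore holds for $P_\sigma(\cdot\mid z)$. Coupling the centres gives $\mathrm{TV}(P_\sigma(\cdot\mid z),P_\sigma(\cdot\mid z'))\le C\|z-z'\|^\alpha$.

**(F3)** The Hausdorff distance between $\Gamma_\sigma(z)$ and $\Gamma_\sigma(z')$ is at most $C\|z-z'\|^{\alpha/(\beta+1)}$, including for $\sigma=0$. Indeed, if a point of $\Gamma_0(z)$ is at distance at least $2r$ from $\Gamma_0(z')$, with $r\le1$, then the $W_1$ distance is at least $r^{\beta+1}/C_0$.

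**(F4)** For $x'\in\Gamma_\sigma(z)$ and $r\le1$, we have $P_\sigma(B(x',r)\mid z)\ge r^{\beta+d}/C$. To see this, write $x'=y_0+\sigma w_0$ with $y_0\in\Gamma_0(z)$ and $\|w_0\|\le1$. Then require $y$ and $\sigma w$ to fall within $r/2$ of $y_0$ and $\sigma w_0$.

**Proof of (a).** A finite-memory policy induces a Markov chain $(S_t)$ on triples (state, automaton state, memory). Give this space the product of Lebesgue and counting measure, which is finite. By (F1), the chain has bounded transition densities. The following argument applies to any initial distribution.

Let $g_i(s)$ be the probability, starting from $s$, of never visiting $G_i$ again and visiting $F_i$ infinitely often. Let $E_n$ be the event that $G_i$ is not visited after time $n$ and $F_i$ is visited infinitely often. For $t\ge n$,
$$g_i(S_t)\ge\Pr(E_n\mid S_0,\dots,S_t).$$
By the zero–one law, $g_i(S_t)\to1$ on almost every path accepted by pair $i$.

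The sets $\{1-\epsilon<g_i<1\}$ decrease to the empty set as $\epsilon\downarrow0$. For small $\epsilon$, every step therefore lands in this set with probability at most $\frac12$, so the chain is almost surely outside it infinitely often. Consequently, almost every path accepted by pair $i$ reaches $\{g_i=1\}$.

Turn the policy into a product policy by choosing mode $i$ at the first time that some $g_i$ equals one, taking the least such $i$. Add the mode to the chain. Let $W$ be the set of states from which accepting visits almost surely occur infinitely often. The set $W$ is absorbing, and almost every satisfying path enters it.

On $W$ we have $u_n\uparrow1$, so the measure of $W\cap\{u_n<\frac34\}$ tends to zero. Fix $n$ so large that every step lands in this set with probability at most $\frac14$. Then $u_{n+1}\ge\frac9{16}$ throughout $W$, and every history ending in $W$ is $(n+1,\frac12)$-secure. Hence
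$$J_\sigma(\pi)\le\lim_{H\to\infty}\Pr(\text{the chain is in }W\text{ at time }H)\le V_\infty(\sigma).$$
If $J_\sigma(\pi)=1$, then the initial state belongs to $W$. ∎

**Proof of (b).** Call a Borel set $E\subset X\times Q$ *good* if, for some product policy and some $H$, every starting state $(x,q,0)$ with $(x,q)\in E$ is $(H,\frac12)$-secure. Choose good sets $E_1,E_2,\dots$ whose union $E^*$ has the greatest possible measure. Every good set is then contained in $E^*$ up to a null set.

Fix any policy $\pi$. We can follow it until it enters $E_1\cup\dots\cup E_n$, and then switch to the corresponding secure policy. Letting the horizon and then $n$ grow gives $V_\infty(\sigma)\ge\Pr(\pi\text{ visits }E^*)$. It remains to show that almost every path accepted at a positive rate visits $E^*$.

Write $s_t=(x_t,q_t)$, and let $P$ denote its controlled kernel. For bounded Borel $f$, the function $Pf(s,a)$ is continuous by (F2). The martingale strong law gives, almost surely,
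$$\frac1n\sum_{t<n}\big[f(s_{t+1})-Pf(s_t,a_t)\big]\to0. \tag{6}$$
Fix a path accepted at a positive rate by pair $i$, on which (6) holds for $f=\mathbf 1_{E^*}$ and for a countable dense set of continuous functions.

By compactness, along some subsequence the empirical measures of $(s_t,a_t)$ converge weakly to a measure $\nu$ whose state marginal $\nu_1$ gives positive mass to $X\times F_i$ and none to $X\times G_i$. By (6), $\nu_1=\nu P$. In particular, $\nu_1$ has a density.

Disintegrating $\nu$ gives a randomised policy, depending only on $(x,q)$, for which $\nu_1$ is stationary. Started from $\nu_1$, this policy almost surely avoids $G_i$. By Poincaré recurrence, it visits $F_i$ infinitely often with positive probability. By the proof of (a), it therefore enters the good set $\{g_i=1\}$ with positive probability. Stationarity gives this set positive $\nu_1$-mass, so $\nu_1(E^*)>0$.

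Finally, by (6) and the continuity of $P\mathbf 1_{E^*}$, the frequency of visits to $E^*$ on our fixed path converges along the subsequence to $\nu P(E^*)=\nu_1(E^*)>0$. ∎

### A.4 Proofs of Theorems 5.4 and 5.5

**Lemma A.2 (Estimation).** *Let $\sigma<\sigma_+$, and let $R\ni x_0$ be closed, with $\Gamma_\sigma(z)\subset R$ for all $z\in R\times A$. Let the pairs $z_i=(x_i,a_i)$ have law $\mu$ on $R\times A$, and let the successors obey (4). Suppose that $\delta\to0$ as $N\to\infty$, and that*
$$N^{-1/(4(d+2))}\le\rho\le\delta^{(\beta+d+1)/\alpha},\qquad \inf_{z\in R\times A}\mu(B(z,\rho))\ge N^{-1/4}.$$
*For large $N$, with probability at least $1-N^{-2}$, the known cells cover $R$ and $\hat P$ never leaves them. Moreover, for every $z=(x,a)$ with $x$ in a known cell:*

*(i) $\Lambda^{-1}P_\sigma(E\mid z)-\kappa\delta\le\hat P(E\mid z)\le\Lambda P_\sigma(E\mid z)+\kappa\delta$ for all Borel $E$;*

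*(ii) $\hat P(\cdot\mid z)\ll P_{\sigma+\delta}(\cdot\mid z)$;*

*(iii) $P_\sigma(\cdot\mid z)\ll\hat P(\cdot\mid z)$ if $x\in R$.*

*In particular, $\hat P$ is $\delta$-faithful when $\Lambda=1$.*

*Proof.* If $c$ meets $R$, then $|D(c,b)|$ has mean at least $N^{3/4}$. By Chernoff's bound, it is below $\sqrt N$ with probability at most $\exp(-N^{3/4}/8)$.

Next, condition on the $z_i$ and take a known $c$. Apply Hoeffding's inequality to every union of cells. The histogram $\bar P_{c,b}$ is within $\rho$ of its conditional mean in total variation, except with probability $2^{C\rho^{-d}}\exp(-2\sqrt N\rho^2)$. Here $\sqrt N\rho^2\ge N^{1/4}\rho^{-d}$.

There are polynomially many pairs $(c,b)$, so all these events hold with probability at least $1-N^{-2}$. The known cells then cover $R$. Since every observed successor lies in $R$, the model never leaves the known cells.

(i) By the translation bound in (F2), averaging $P_\sigma(\cdot\mid z)$ within cells changes it by at most $C\rho$. If $z\in c\times b$ and transition $i$ belongs to $D(c,b)$, then $\|z-z_i\|\le3\rho$. Together with (4) and (F2), this gives
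$$\Lambda^{-1}P_\sigma(E\mid z)-C\rho^\alpha\le\bar P_{c,b}(E)\le\Lambda P_\sigma(E\mid z)+C\rho^\alpha. \tag{7}$$
Now use $\delta^2+C\rho^\alpha\le\kappa\delta$, which holds for large $N$.

(ii) Every point in the support of $\hat P(\cdot\mid z)$ is within $\delta/2+\rho$ of a successor $x_i'\in\Gamma_\sigma(z_i)$. By (F3), its distance from $\Gamma_\sigma(z)$ is at most $\delta/2+\rho+C\rho^{\alpha/(\beta+1)}<\delta$. By (F1), $P_{\sigma+\delta}(\cdot\mid z)$ has positive density there.

(iii) Let $x'\in\Gamma_\sigma(z)\subset R$. By (F4) and (7),
$$\bar P_{c,b}(B(x',\delta/4))\ge\delta^{\beta+d}/C-C\rho^\alpha>0.$$
Hence some successor in $D(c,b)$ lies within $\delta/4+\rho\le\delta/2$ of $x'$. The cell of $x'$ is known, so $U_{c,b}$ has positive density at $x'$.

For faithfulness, use $R$ in the first relation of Definition 5.1 and the union of the known cells in the second. ∎

**Lemma A.3 (Planning).** *Algorithm 1 outputs a $T$-plan for $\hat P$. If the initial history is $(T,\frac14)$-secure under $\hat P$ for some policy, then it is $(2T,\frac14)$-secure for the output.*

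*Proof.* Under $\hat P$, the law of the next triple depends only on the current triple, the action cell and the chosen mode. Every policy therefore acts as a randomised strategy in the finite MDP.

Sets with the property in Step 3 are closed under unions. The largest is found by repeatedly deleting states that fail the property, each test being a $T$-step backward induction.

Consider the set of triples in which some $(T,\frac14)$-secure history of some policy ends. It has the property in Step 3, because extensions of secure histories are almost surely secure. It is therefore contained in $\mathcal Y$, and the output enters $\mathcal Y$ by time $T$ with probability at least $V_{T,1/4}(\hat P)$.

After entry, every window of $2T$ steps contains a complete $T$-step block starting in $\mathcal Y$. Thus the history is $(2T,\frac14)$-secure from the time of entry. Both claims follow. ∎

Let $R_\sigma$ be the closure of the set of endpoints of finite sequences $x_0,\dots,x_n$, $n\ge0$, with $x_{j+1}\in\Gamma_\sigma(x_j,a_j)$ for some actions $a_j$. This set increases with $\sigma$. By (F3), it contains $\Gamma_\sigma(x,a)$ whenever it contains $x$. Let $\mu_\sigma$ be the law of the starting state of the transition recorded in an online episode.

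**Lemma A.4 (Exploration).** *For almost every $\sigma$ and all sufficiently small $r$,*
$$\inf_{x\in R_\sigma}\mu_\sigma(B(x,r))\ge\exp(-r^{-C}).$$

*Proof.* Let $n_\ell(\sigma)$ count the dyadic cubes of side $2^{-\ell}$ that meet $R_\sigma$. This is a nondecreasing integer-valued function of $\sigma$, bounded by $C2^{\ell d}$. Put $t=2^{-\ell(d+1)}$. The set of $\sigma\ge\sigma_-+t$ with $n_\ell(\sigma-t)\ne n_\ell(\sigma)$ has measure at most $C2^{-\ell}$. By the Borel–Cantelli lemma, for almost every $\sigma$ and all large $\ell$, every point of $R_\sigma$ is within $\sqrt d\,2^{-\ell}$ of $R_{\sigma-t}$.

Using (F3), choose $\omega=t^{C}\le t/4$ so that pairs $z,z'$ within distance $2\omega$ have sets $\Gamma_0$ within Hausdorff distance $t/4$. Partition $X$ into cells of diameter between $\omega/2$ and $\omega$. Draw an edge $c\to c'$ if $\Gamma_{\sigma-t}(x,a)$ meets $c'$ for some $x\in c$ and some $a$.

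For such an edge, take any $\tilde x\in c$ and any $\tilde a$ within $\omega$ of $a$. Every point of $c'$ is within $\sigma-t/2$ of $\Gamma_0(\tilde x,\tilde a)$. By (F1), a uniformly random action therefore moves $\tilde x$ into $c'$ with probability at least $\omega^{d+d_A}t^\beta/C$.

Any cell containing the endpoint of a $\Gamma_{\sigma-t}$-sequence can be reached from the cell of $x_0$ along at most $C\omega^{-d}$ edges. Allowing a factor $\frac12$ per step for the episode length, its $\mu_\sigma$-mass is at least $\exp(-2^{C\ell})$. For $x\in R_\sigma$, the ball $B(x,(\sqrt d+2)2^{-\ell})$ contains such a cell. ∎

**Proof of Theorem 5.4.** Let $\mathcal E$ consist of $\sigma_+$ and the discontinuities of all the functions $M_H$, over all $H$ and all Rabin automata. This set is countable.

Under (3), for every fixed $C$, we have $\rho\le\delta^C$ eventually and $\rho^{-C}=o(\log N)$. Thus Lemma A.2 applies with $\Lambda=1$. For offline data, take $R=X$. For online data and almost every $\sigma$, take $R=R_\sigma$ and use Lemma A.4, noting that the recorded action is uniform and independent of the state.

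By the Borel–Cantelli lemma, almost surely the model is faithful for all large $N$. This event does not involve the formula. Since $T\to\infty$ and $T\delta\to0$, Lemma A.3 and (2) give, for $\sigma\notin\mathcal E$,
$$\liminf_N J_\sigma(\hat\pi_N)\ge\sup_HV_H(\sigma)=V_\infty(\sigma)\ge V_{\rm fm}(\sigma).$$
Each $\hat\pi_N$ has finite memory, so $J_\sigma(\hat\pi_N)\le V_{\rm fm}(\sigma)$. This proves (a) and (b). It also shows that $V_\infty=V_{\rm fm}$ outside $\mathcal E$, whichever automaton is used. Part (c) now follows from Proposition 4.4(b). ∎

**Proof of Theorem 5.5.** We first extend Lemma A.1. Suppose that its total variation condition is replaced by
$$P(E\mid z)\ge\Lambda^{-1}P'(E\mid z)-\eta\quad\text{for all Borel }E.$$
The same inequality then holds for integrals of $[0,1]$-valued functions. Induction on $H$ gives $u_H^P\ge\Lambda^{-H}u_H^{P'}-H\eta$. Hence $(H,p)$-security transfers to $(H,\Lambda^{-H}p-H\eta)$-security. By Lemma A.2, almost surely for all large $N$, this applies with $\eta=2\kappa\delta$ to both pairs $(\hat P,P_{\sigma+\delta})$ and $(P_\sigma,\hat P)$.

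Fix a formula, and let $\mathcal D$ be the set of levels at which a finite-memory policy satisfies it almost surely. For $\theta\in\mathcal D$, choose a horizon $H_\theta$ from Proposition 4.4(a), and put
$$O_\theta=\big(\theta-1/(4H_\theta\kappa),\ \theta\big).$$
If two points of $\mathcal D$ lie in none of these intervals, then their own intervals are disjoint. There are therefore only countably many such points. Exclude them for every formula.

Now let $\sigma\in O_\theta\cap I$ and $H=H_\theta$. For large $N$, we have $\sigma+\delta\in O_\theta$. By Lemma A.1, the initial history is then $(H,\frac14)$-secure under $P_{\sigma+\delta}$ for some policy. Under $\hat P$, it is $(H,p_0)$-secure with $p_0=\Lambda^{-H}/8$, again for large $N$.

Taking consecutive blocks shows that it is $(nH,1-(1-p_0)^n)$-secure for every $n$. It is therefore $(T,\frac14)$-secure once $T$ is large. By Lemma A.3 and a final transfer, the initial history of $\hat\pi_N$ is
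$$\big(2T,\ \tfrac14\Lambda^{-2T}-4T\kappa\delta\big)\text{-secure under }P_\sigma.$$
The threshold is eventually positive, because $T=o(\log(1/\delta))$. Hence $J_\sigma(\hat\pi_N)=1$. ∎

### A.5 Proof of Theorem 6.1

In each example, $w$ is uniform on $[-1,1]$, $x_0=0$, and $X$ is an interval containing $x_0$ and all successors. Except in (b), we take $I=[\frac14,\frac12]$.

**(a)** Let $x'=a+\xi+\sigma w$, with $a\in[0,1]$ and $\xi$ uniform on $[-1,1]$. Label $(1,2]$ as *goal* and $(2,\infty)$ as *bad*. Take
$$\chi=\mathsf{GF}\,\textit{goal}\wedge\mathsf G\,\neg\textit{bad},$$
with its three-state deterministic Büchi automaton.

Let $p_+(a)$ and $p_-(a)$ be the one-step probabilities of *goal* and *bad*, and put $a^*=1-\sigma$. Then $p_-(a)=(a-a^*)_+^2/(8\sigma)$, and $p_++p_-$ has a positive derivative on $[0,1]$. The constant action $a^*$ satisfies $\chi$ almost surely.

The cited reward structure keeps a capped count $n$ of accepting visits. It pays $R_n\in(0,1)$ and discounts by $1-R_n$ at such a visit, and otherwise discounts by $\gamma$. Once the counter is saturated, the reward is a constant $R$. Until *bad* occurs, the optimal continuation value $v\in[0,1]$ satisfies
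$$v=\max_a\Big[p_+(a)\big(R+(1-R)v\big)+\big(1-p_+(a)-p_-(a)\big)\gamma v\Big].$$
We have $R+(1-R)v-\gamma v=R(1-v)+(1-\gamma)v>0$ and $p_-'(a^*)=0$. The bracket is therefore strictly increasing on $[0,a^*]$, with a positive derivative at $a^*$. Its maximisers form a compact subset of $(a^*,1]$, on which $p_-$ is bounded away from zero.

Any path that visits *goal* infinitely often without visiting *bad* saturates the counter. Under a reward-optimal policy, a path that saturates the counter almost surely goes on to visit *bad*.

**(b)** Let $x'=a-m+\sigma w$, with $a\in[-1,1]$ and unknown $m\in[-\frac12,\frac12]$. The formula requires the state to stay in $[-\sigma,\sigma]$ for the prescribed $\sigma$. The constant action $m$ succeeds surely.

Give $m$ the uniform prior. Each transition, in training or in deployment, reveals only $o_j=a-x'$. Given $m$, these observations are independent and uniform on $[m-\sigma,m+\sigma]$. After $j\ge1$ of them, the posterior is uniform on an interval of length $\ell_j\le2\sigma$. Whichever action comes next, the conditional probability of an unsafe step is
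$$\mathbb E\min\{1,|a-m|/(2\sigma)\}\ge\ell_j/(8\sigma).$$

Put $U_i=o_i+\sigma-m$, which is uniform on $[0,2\sigma]$. Then $\ell_j\ge\min\{\frac12-m,\ \min_{i\le j}U_i\}$. The sequence $(U_i)$ almost surely sets infinitely many record minima, and a new record has conditional probability $\min_{i\le j}U_i/(2\sigma)$. The conditional Borel–Cantelli lemma therefore gives $\sum_j\ell_j=\infty$.

A second application of that lemma shows that unsafe steps almost surely occur infinitely often, and hence also after training. Fubini's theorem completes the proof.

**(c)** Let $A=[2,6]$ and $x'=y+\sigma w$, where $y$ equals $a-\xi_+$ or $-(a-\xi_-)$ with probability $\frac12$ each. Let $\xi_+$ be uniform on $[0,1]$.

Put $t_k=2^{-2^k}$ for $k\ge0$. For $\mathcal K\subset\{0,1,\dots\}$, obtain the law of $\xi_-$ from the uniform law by moving the mass of $(t_{k+1},t_k)$ to the point $t_k$, for each $k\in\mathcal K$. Write $F_\pm$ for the distribution functions of $\xi_\pm$. Since $t_{k+1}=t_k^2$, we have $F_-(r)\ge r^2$ on $[0,1]$.

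We check Assumption 4.3. Part (a) is immediate. For part (b), take a support point $\xi$ of $\xi_-$ and $r\le1$. If $\xi\le r$, the ball $B(\xi,r)$ has mass at least $r^2$. Otherwise, $\xi$ lies in some $(t_{k+1},t_k]$, with $t_{-1}=1$. This interval has mass at least $t_k/2\ge r/2$, which is either spread uniformly or concentrated at $\xi$. The ball then has mass at least $r/2$. Thus we may take $\alpha=1$, $\beta=2$ and $C_0=4$.

Use the labels
$$\textit{goal}=(5,\infty),\quad \textit{bad}=(-\infty,-5),\quad \textit{go}=(3,\infty),\quad \textit{stop}=(0,3],\quad \textit{pos}=(0,\infty).$$
With $t=a+\sigma-5$, the one-step probabilities of *goal* and *bad* are
$$p_\pm=\frac1{4\sigma}\int_{t-2\sigma}^{t}F_\pm(r)\,dr .$$

If $\mathcal K$ is finite, then $p_-\ge c\,p_+$ for some $c>0$. By the conditional Borel–Cantelli lemma, every policy satisfies $\chi$ with probability zero.

If $k\in\mathcal K$, the action with $t=t_k$ has $p_+>0$ and $p_-/p_+\le2t_k$. For infinite $\mathcal K$, choose $k_1<k_2<\cdots$ in $\mathcal K$, and use $t=t_{k_n}$ while waiting for the $n$-th visit to *goal*. This policy violates $\chi$ with probability at most $\sum_n2t_{k_n}$, which can be made arbitrarily small.

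Now take
$$\varphi=\mathsf X(\textit{go}\wedge\chi)\ \vee\ \mathsf X(\textit{stop}\wedge\mathsf X\,\textit{pos}).$$
Let $g=\Pr(x_1>3)$. The first action can give $g$ any value in $[0,\frac12]$, while *pos* always has conditional probability $\frac12$. Therefore:

- for finite $\mathcal K$, we have $J_\sigma=\frac14-\frac g2$ and $V^*=V_{\rm fm}=\frac14$;
- for infinite $\mathcal K$, we have $J_\sigma\le\frac14+\frac g2$ and $V^*=\frac12$.

Let $g_N(\mathcal K)$ be the mean of $g$ for the learner's $N$-th policy, over the data and over $\sigma\in I$. If two sets agree below $k$, their kernels are within $t_k$ in total variation. Hence $g_N$ is continuous on the Cantor space of sets $\mathcal K$.

Suppose that, for every $\mathcal K$, the learner's expected value converged to $V^*$ at almost every $\sigma$. By bounded convergence, $g_N$ would converge pointwise to $\frac12\mathbf 1\{\mathcal K\text{ infinite}\}$, which is nowhere continuous. This contradicts Baire's theorem, by which a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity.

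**(d)** Compare the system with $\mathcal K=\varnothing$ to the system with $\xi_-=\max(\xi_+,\tau)$, where $0<\tau\le\frac12$. Both satisfy Assumption 4.3 with the constants above, and their kernels are within $\tau$ in total variation.

In the second system, the action with $t=\tau$ has $p_+>0=p_-$, so $V_{\rm fm}=\frac12$ at every $\sigma$. Let $\bar g_1$ and $\bar g_2$ be the learner's mean values of $g$ in the two systems. Then $|\bar g_1-\bar g_2|\le N\tau$, and the two mean suboptimalities sum to at least
$$\frac{\bar g_1}2+\frac14-\frac{\bar g_2}2\ \ge\ \frac14-\frac{N\tau}2.$$
For $\tau=1/(18N)$, one of them is at least $\frac19$. ∎
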